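# The Fundamental Limit of Community Detection from Time-Averaged Gossip Opinions with Two Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well two communities can be recovered from the long-run average opinions of gossip dynamics, when the network is an unobserved stochastic block model and only two agents are stubborn. It is shown that the centered opinions, suitably rescaled, lie close to a lattice. Their displacement from the integers carries community information that a comparison with the mean discards. A linear-time algorithm using this information is proposed, and its accuracy is found in closed form. A local limit theorem then shows that no estimator does better, even when the measurement noise is polynomially smaller than the differences between opinions. Let $\lambda$ be the community strength and $\ell=\log(1/|\lambda|)$. Outside narrow bands of degrees, recovery is impossible below average degree $\exp\sqrt{\ell\log n}$, and it becomes possible in windows just above. Comparison with the mean stays at chance level up to $\exp\sqrt{2\ell\log n}$.

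## I. INTRODUCTION

When a network is visible, the limits of community detection are well understood. In a stochastic block model (SBM) of fixed community strength, almost all labels can be recovered once the average degree diverges [1]. Much less is known when only the states of a process on the network can be seen [2].

Xing, He, Fang, and Johansson [3], [4] posed this problem for gossip dynamics with stubborn agents. Their algorithm, here called the *mean rule*, averages each opinion over time and compares the result with the population mean. They proved that it succeeds when every pair of agents interacts with a block-constant probability. They also observed that it splits Zachary's karate club correctly, although that network is sparse and has only two stubborn agents.

Later theory for random networks needs strong stubborn influence [5], [6]. The recovery theorem for time averages in [6] assumes that a constant fraction of the agents is stubborn and that each regular agent has $\omega(\log n)$ stubborn neighbors on average. With few stubborn agents, the long-run opinions on a well-mixing network are nearly equal [7]. What they still reveal is the subject of this paper.

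These opinions form a harmonic function, which is also the score used by the voltage method [8] and by label propagation [9]. Bonald and De Lara [10] proved that centering this score over all nodes is consistent on the expected graph, and left the SBM open. Mean-field analyses of related diffusions appear in [11], [12]. Path counts as a source of community information are central to [13].

The present work differs from these in two respects. It covers every estimator that can be computed from the averaged opinions, and the optimal one turns out not to be monotone in the opinion. It also resolves the opinions far below the scale at which the expected graph describes them. There are three contributions.

1. We find the fine structure of the opinions, including a local limit theorem at polynomially small resolution (Theorems 1 and 2).
2. We give a linear-time algorithm and compute its accuracy (Theorem 3). In a range of degrees where the mean rule only guesses, it recovers almost all labels.
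3. We prove that this accuracy is optimal (Theorem 4), which identifies the critical degree (Corollary 1).

**Notation and definition.** The Euclidean and spectral norms are $\|\cdot\|$, and $L^+$ is the pseudoinverse of $L$. The standard normal distribution function is $\Phi$, and $\psi_s$ is the density of $N(0,s^2)$. The integer nearest to $x$ is $[x]$, and $\{x\}=x-[x]$. Constants $c,C>0$ may depend on $\lambda$. The symbol $\tilde O$ hides such a constant and an absolute power of $\log n$. Bounds on random quantities hold with probability tending to one (w.h.p.). We say that $R_i=o(a)$ *for most agents* if, for each $\varepsilon>0$, the fraction of agents with $|R_i|>\varepsilon a$ tends to zero in probability.

Section II states the problem and Section III gives the results. Section IV works out examples, and Section V concludes. All proofs are in the Appendix.

## II. PROBLEM FORMULATION

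There are $n$ agents with labels $\sigma_i\in\{\pm1\}$, half of each sign. Two agents $a_+$ and $a_-$ are stubborn, with labels and opinions $+1$ and $-1$. The labels of the other, regular, agents are assigned uniformly at random. Fix $\lambda\in(-1,1)\setminus\{0\}$. Given the labels, the graph $G$ contains each pair $\{i,j\}$ independently with probability

$$p_{ij}=\frac dn(1+\lambda\sigma_i\sigma_j).$$

Let $A$ be the adjacency matrix, $d_i$ the degrees, $D=\operatorname{diag}(d_i)$, and $L=D-A$. Write $d_\pm$ for the degrees of $a_\pm$.

Opinions $x_i(t)$ start in $[-1,1]$. At each step a uniformly random edge is selected, and each regular endpoint adopts the average of the two opinions. On a connected graph, the time average $s(t)=\frac1t\sum_{k<t}x(k)$ converges almost surely [5] to the solution $u$ of

$$u_{a_\pm}=\pm1,\qquad (Lu)_i=0\quad\text{for regular } i .$$

A measurement of this limit is

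$$Y_i=u_i+\vartheta\,\zeta_i ,\qquad i\text{ regular},\tag{1}$$

with independent standard normal $\zeta_i$. The accuracy $\operatorname{Acc}(\hat\sigma)$ of an estimate is the fraction of correct labels, maximized over a global change of sign.

**Problem.** Given $n,d,\lambda$ and the averaged opinions, but not the graph, find the best achievable accuracy and an algorithm attaining it.

The restriction to averages matters, since an observer of every individual update could read off the edges.

## III. MAIN RESULTS

### A. Model Analysis

Let $C_0$ be a sufficiently large absolute constant.

**Assumption 1.** There is an integer $K=K(n)\to\infty$ such that $m:=2d^K/n$ satisfies
$$(\log n)^{C_0}\le m\le d/(\log n)^{C_0}.$$

**Remark 1.** A typical agent is at distance $K$ from the stubborn pair and is joined to it by about $m$ shortest paths. The condition $K\to\infty$ means $d=n^{o(1)}$. The bounds on $m$ exclude the degrees for which $\log(n/2)/\log d$ is within $C_0\log\log n/\log d$ of an integer.

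Define

$$b=\sqrt{\frac{mK}{d}},\qquad \Delta=\frac{m\lambda^{K+1}}{1-\lambda},\qquad h=[2\Delta],\qquad \delta=\Delta-\frac h2,$$

$$\rho_1=\frac{\sqrt m\,|\lambda|^K}{1-\lambda},\qquad \rho_2=\frac{|\delta|}{b},\qquad \rho=\sqrt{\rho_1^2+\rho_2^2}.$$

Note that $b\to0$ and $|\delta|\le1/4$. Let $\bar u$ be the mean of all $n$ entries of $u$. Put $q_0=e_{a_+}-e_{a_-}$ and $v=L^+q_0$. Since $Lu$ is a multiple $\kappa q_0$ of $q_0$, we have $u=\bar u\mathbf 1+\kappa v$. We use two normalizations,

$$Z=d^K(u-\bar u\mathbf 1),\qquad X=d^{K+1}v=(d/\kappa)Z .$$

**Theorem 1 (Lattice structure).** Under Assumption 1, there are independent standard normal variables $\xi_i,\xi_i'$, on an enlarged probability space, such that for most agents

$$Z_i=\big[\sigma_i m\lambda^K+\sqrt m\,\xi_i'\big]+\sigma_i\Delta+b\,\xi_i+o\big(b(1+\rho_1)\big).\tag{2}$$

The same expansion holds for $X_i$.

The integer in (2) is the signed number of shortest paths to the stubborn agents. The shift $\sigma_i\Delta$ is the contribution of all longer paths, and the blur $b\xi_i$ comes from the degrees along the shortest ones.

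**Remark 2.** On the expected graph, the formulas of [3] give a gap of about $4\lambda/((1-\lambda)n)$ between the communities. By (2), the gap between typical agents is only $4\lambda^K/((1-\lambda)n)$.

Theorem 1 leaves open whether further digits of the opinions contain more structure. The next result shows that they do not, down to a polynomially small scale.

**Theorem 2 (Local limit theorem).** Suppose Assumption 1 holds and $\rho_1$ is bounded. Let $f_\pm$ be the empirical distribution of $X_i$ over the regular agents with label $\pm1$, convolved with $\psi_{\vartheta_0}$, where $\vartheta_0=n^{-0.001}$. Let $f^*_\pm$ be the density of $[\pm m\lambda^K+\sqrt m\,\xi']\pm\Delta+b\xi$. Then $\|f_\pm-f_\pm^*\|_{1}\to0$ in probability.

### B. Community Detection Algorithm

Expansion (2) offers two independent views of each label: the size of $Z_i$ and its position modulo one. The algorithm adds their log-likelihood ratios, using $O(n)$ operations.

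> **Algorithm 1.**
> **Input:** $n,d,\lambda$, and averaged opinions $\hat u\in\mathbb R^n$ with $\hat u_{a_\pm}=\pm1$.
> 1. Set $\hat Z_i=d^K\big(\hat u_i-\frac1n\sum_j\hat u_j\big)$.
> 2. Set $F_i=\{\hat Z_i-h/2\}$.
> 3. **Output** $\hat\sigma_i=\operatorname{sgn}\Big(\dfrac{\lambda^K}{1-\lambda}\hat Z_i+\dfrac{\delta}{b^2}F_i\Big)$.

**Theorem 3 (Accuracy).** Suppose Assumption 1 holds.

(i) If $\|\hat u-u\|=O_P(n^{-1/2-c})$ for some $c>0$, then Algorithm 1 has accuracy $\Phi(\rho)+o_P(1)$. The mean rule has accuracy $\Phi(\rho_1)+o_P(1)$.

(ii) The hypothesis of (i) holds for $\hat u=s(t)$ with $t\ge n^6$. It also holds for the measurements (1) with $\vartheta\le n^{-1-c}$.

**Theorem 4 (Optimality).** Suppose Assumption 1 holds and $\vartheta\ge n^{-1.001}$. For every estimator $\hat\sigma$ based on the measurements (1), and every $\varepsilon>0$,
$$\mathbb P\{\operatorname{Acc}(\hat\sigma)>\Phi(\rho)+\varepsilon\}\to0 .$$

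Typical opinions differ by $n^{-1+o(1)}$, so the smallest permitted noise is polynomially below their spread. For $n^{-1.001}\le\vartheta\le n^{-1-c}$, the optimal accuracy is therefore $\Phi(\rho)+o(1)$. In particular, almost all labels can be recovered if and only if $\rho\to\infty$.

**Corollary 1 (Critical degree).** Let $\ell=\log(1/|\lambda|)$. Suppose Assumption 1 holds and $n^{-1.001}\le\vartheta\le n^{-1-c}$.

(i) If $\log d\le\sqrt{\ell\log n}$, every estimator has accuracy $1/2+o_P(1)$.

(ii) If $\log d\le\sqrt{2\ell\log n}$, the mean rule has accuracy $1/2+o_P(1)$.

(iii) For every $\gamma>1$ there are degrees with $\log d=(\gamma+o(1))\sqrt{\ell\log n}$ at which Algorithm 1 has accuracy $1-o_P(1)$.

## IV. EXAMPLES

Fix $\gamma>0$ and $\eta\in(0,1)$, and take

$$K=\big\lceil\gamma^{-1}\sqrt{\log n/\ell}\,\big\rceil,\qquad d=(n/2)^{1/(K-\eta)} .$$

Then $m=d^\eta$, $\log d\sim\gamma\sqrt{\ell\log n}$, and $|\lambda|^K=d^{-1/\gamma^2+o(1)}$. Consequently

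$$\rho_1^2=d^{\eta-2/\gamma^2+o(1)},\qquad |\Delta|=d^{\eta-1/\gamma^2+o(1)},\qquad \Delta^2/b^2=d^{\eta+1-2/\gamma^2+o(1)}.$$

We always have $|\delta|\le|\Delta|$, with equality when $|\Delta|<1/4$. Theorems 3 and 4 give the following asymptotic accuracies.

| Range | Mean rule | Optimal |
|---|---|---|
| $\eta<2/\gamma^2-1$ | $1/2$ | $1/2$ |
| $2/\gamma^2-1<\eta<1/\gamma^2$ | $1/2$ | $1$ |
| $1/\gamma^2<\eta<2/\gamma^2$ | $1/2$ | $\Phi(\rho_2)$ |
| $\eta>2/\gamma^2$ | $1$ | $1$ |

The second row is nonempty exactly when $\gamma>1$, and it contains $(\gamma,\eta)=(1.2,\,0.5)$. There, by (2), it suffices to ask whether $\hat Z_i$ lies just above or just below the nearest integer.

In the third row $|\Delta|\to\infty$, and the answer is arithmetic. Recovery succeeds when the distance from $2\Delta$ to the integers is much larger than $b$. When $2\Delta$ is an integer, the lattices of the two communities coincide and every estimator fails.

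## V. CONCLUSION

For two stubborn agents, we found the optimal accuracy of community detection from averaged opinions and attained it in linear time. The critical degree is $\exp\sqrt{(1+o(1))\ell\log n}$. It is far above the degree needed when the graph is visible, and below the degree needed by the mean rule.

The bands excluded by Assumption 1 and noise below $n^{-1.001}$ in the converse are not covered. Algorithm 1 uses the model parameters, and the observation time $n^6$ was not optimized.

## APPENDIX

Assumption 1 is in force throughout. We have $d^K=n^{1+o(1)}$, $K\le\log n$, and $C^K=n^{o(1)}$. Put $b_0=\sqrt{m/d}$. Then $b_0=o(b)$, and every quantity that is $\tilde O(m/d)$ is $o(b_0)$. Except in Appendix F, the labels are fixed.

### A. Green's Function Estimates

Let $\bar A=\frac dn(\mathbf 1\mathbf 1^T+\lambda\sigma\sigma^T)$ and $W=A-\bar A$, so that $(W\mathbf 1)_i=d_i-d$. By [14, Theorem 5.2], a graph with independent edges and $n\max p_{ij}\le d'$, where $d'\ge\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt{d'}$ w.h.p. Together with Bernstein's inequality, this gives

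$$\|W\|\le C\sqrt d,\qquad \|W\mathbf 1\|_\infty+\|W\sigma\|_\infty=\tilde O(\sqrt d).\tag{3}$$

In particular, a product of $O(K)$ factors $d/d_i$ equals $1+\tilde O(d^{-1/2})$.

Call a graph $H$ on $n-o(n)$ of the agents *good* if its degrees are $d+\tilde O(\sqrt d)$ and its adjacency matrix is within $C\sqrt d$ of the corresponding submatrix of $\bar A$. Thus $G$ is good.

**Lemma 1.** Let $H$ be good, $\mathsf G=L_H^+$, and $1\le t\le K$.

(i) $H$ is connected, $\|\mathsf G\|\le C/d$, and $\|\mathsf G\|_{1\to1}=\tilde O(1/d)$.

(ii) If $x$ and $y$ are at distance at least $t$, then $|\mathsf G(x,y)|=\tilde O((C/\sqrt d)^t)$.

(iii) If the ball of radius $t$ about $x$ is a tree and $y$ is at distance $r<t$ from $x$, then
$$\mathsf G(x,y)=\big(1+\tilde O(1/d)\big)\prod_z d_z^{-1}+\tilde O\big((C/\sqrt d)^t\big),$$
where $z$ runs over the $r+1$ vertices of the path from $x$ to $y$.

*Proof.* All matrices and degrees here refer to $H$. The matrix $D^{-1/2}AD^{-1/2}$ is within $o(1)$ of $\bar A/d$. So all eigenvalues of $P=D^{-1}A$ except the top one have modulus at most $|\lambda|+o(1)$. This gives connectivity and $\|\mathsf G\|\le C/d$.

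Let $\pi$ be the stationary law of $P$ and $\Pi$ the projection onto $\mathbf 1^\perp$. Then $\mathsf G=\Pi\sum_{k\ge0}(P^k-\mathbf 1\pi^T)D^{-1}\Pi$. Truncating at $T=C\log n$ gives

$$\mathsf G(x,y)=\sum_{k<T}P^k(x,y)/d_y+\tilde O(1/(nd)),$$

which proves (i).

For $k\ge t$, the entries of $P^k$ are at most the largest entry of $P^t$, and $P^t\le(2/d)^tA^t$ entrywise. In $A^t=W^t+\sum_{j<t}W^j\bar AA^{t-1-j}$, the first term has entries at most $(C\sqrt d)^t$. The sum has entries at most $(Cd)^t/n$. Hence the terms with $k\ge t$ contribute $\tilde O((C/\sqrt d)^t)$, proving (ii).

In a tree, a walk of length $r+2j<t$ from $x$ to $y$ makes $j$ steps away from $y$. There are at most $(2td)^j$ such walks, each of probability $(1+o(1))d^{-r-2j}$. Summing over $j\ge1$ proves (iii). ∎

Since $d=n^{o(1)}$, the balls of radius 6 about $a_\pm$ are w.h.p. disjoint trees. Lemma 1 gives $v_{a_\pm}=\pm(1+\tilde O(1/d))/d_\pm$. From $\bar u+\kappa v_{a_\pm}=\pm1$ we obtain

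$$\kappa/d=1+O_P(d^{-1/2}),\qquad \bar u=O_P(d^{-1/2}).\tag{4}$$

**Lemma 2.** For every $x\perp\mathbf 1$,
$$\Big\|dL^+x-dD^{-1}x-\frac{\lambda}{1-\lambda}\frac{\sigma^Tx}{n}\sigma\Big\|\le C\|x\|/\sqrt d .$$

*Proof.* The vector $z=L^+x$ satisfies $\|z\|\le C\|x\|/d$ and
$$Dz=x+Wz+\tfrac{d\lambda}{n}(\sigma^Tz)\sigma .$$
Multiply by $\sigma^T$, using $D=dI+\operatorname{diag}(W\mathbf 1)$ and $\|W\mathbf 1\|+\|W\sigma\|\le C\sqrt{nd}$. This gives $d(1-\lambda)\sigma^Tz=\sigma^Tx+O(\sqrt{n/d}\,\|x\|)$. Substitute this back, multiply by $dD^{-1}$, and use $\|dD^{-1}\sigma-\sigma\|\le C\sqrt{n/d}$. ∎

### B. Paths Leaving the Stubborn Agents

Let $\Gamma_k$ be the set of vertices at distance $k$ from $\{a_+,a_-\}$, and let $B_k=\Gamma_0\cup\dots\cup\Gamma_k$. Let $\mathcal F_k$ record the status of all pairs meeting $B_{k-1}$. Given $\mathcal F_k$, the set $B_k$ is known, and the remaining pairs are independent with their original probabilities. Conditional estimates are applied on the $\mathcal F_k$-measurable event that the earlier estimates hold, where $|B_k|\le3d^k$.

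The following hold w.h.p.

- (a) For $k\le K-2$, each vertex outside $B_{k-1}$ has $O(\log n)$ neighbors in $\Gamma_k$.
- (b) For $k\le K-3$, each vertex of $\Gamma_k$ has $O(\log n)$ neighbors in $\Gamma_{k+1}$ that have a second neighbor in $\Gamma_k$.
- (c) The number of pairs of edges from $\Gamma_{K-2}$ to a common vertex of $\Gamma_{K-1}$ is $\tilde O(d^{K-1}m/d)$.

In (a) and (b), the count is a sum of conditionally independent indicators with mean $O(m/d)$, so Chernoff's bound applies. Statement (c) follows from Markov's inequality.

Consider a path $w_0,\dots,w_k$ with $w_l\in\Gamma_l$ and $k\le K-1$. Call it *retained* if each $w_l$ with $1\le l\le\min(k,K-2)$ has only one neighbor in $\Gamma_{l-1}$. For $k\le K-2$, retained paths have distinct endpoints, and each has a retained extension through all but $O(\log n)$ neighbors of its endpoint. For $k=K-1$, a vertex is the endpoint of $O(\log n)$ retained paths, and only $\tilde O(d^{K-1}m/d)$ of the paths share their endpoint.

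The weight of a path is $\omega=\prod_{l=1}^{k-1}d/d_{w_l}=1+\tilde O(d^{-1/2})$. Summing over the retained paths of length $k\ge1$ from $a_\pm$ to $w$, define the $\mathcal F_k$-measurable vectors

$$g_k^\pm(w)=\frac{\sum 1}{d_\pm d^{k-1}},\qquad q_k^\pm(w)=\frac{\sum\omega}{d_\pm d^{k-1}},\qquad q_k=q_k^+-q_k^- .$$

Since few extensions are discarded, for $1\le k\le K-2$,

$$\|Ag_k^\pm/d-g^\pm_{k+1}\|_1+\|AD^{-1}q_k^\pm-q_{k+1}^\pm\|_1=\tilde O(1/d).\tag{5}$$

Also $AD^{-1}q_0=q_1$ w.h.p. Put $\tau_\pm=\sigma^Tg_1^\pm=\pm\lambda+O_P(d^{-1/2})$.

**Lemma 3.** Let $1\le k\le K-1$.

(i) For $y\in\{\mathbf 1,\sigma\}$, we have $y^TdD^{-1}q_k^\pm=y^Tq_k^\pm+\tilde O(1/d)$. Also $\sigma^TAD^{-1}q_k^\pm=\lambda\sigma^Tq_k^\pm+\tilde O(1/d)$.

(ii) For $x\in\{g_k^\pm,q_k^\pm\}$, we have $\mathbf 1^Tx=1+\tilde O(1/d)$ and $\sigma^Tx=\lambda^{k-1}\tau_\pm+\tilde O(1/d)$.

(iii) Let $\langle\cdot\rangle_k$ denote the average over the retained paths of length $k$ from one stubborn agent, with $\sigma$ the label of the endpoint. Then $d\langle(\omega-1)^2\rangle_k=k-1+o(1)$ and $d\langle\sigma(\omega-1)^2\rangle_k=O(1)$.

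*Proof.* Let $x$ be $\mathcal F_k$-measurable, supported on $\Gamma_k$, with entries $\tilde O(d^{-k})$. We claim that

$$x^TWy=\tilde O(1),\qquad y\in\{\mathbf 1,\sigma\}.\tag{6}$$

The columns of $W$ in $B_{k-1}$ contribute $\tilde O(\|x\|_1)=\tilde O(1)$, by (a) and $d|B_{k-1}|/n\le1$. Apart from a negligible diagonal term, the other columns give a sum of independent centered variables with variance $\tilde O(d^{1-k})$. Bernstein's inequality proves (6).

Now use (3), (6), and the identities
$$d/d_i=1-(W\mathbf 1)_i/d+\tilde O(1/d),\qquad A\sigma=d\lambda\sigma+W\sigma,\qquad A\mathbf 1=d\mathbf 1+W\mathbf 1 .$$
They give (i), and also $\mathbf 1^TAg/d=\mathbf 1^Tg+\tilde O(1/d)$ and $\sigma^TAg/d=\lambda\sigma^Tg+\tilde O(1/d)$ for $g=g_k^\pm$. With (5), summing these errors over $k$ proves (ii).

For (iii), let $k\le K-2$ and put $z=\sqrt d(\omega-1)=\tilde O(1)$. For an endpoint $w\in\Gamma_k$, let $d+\sqrt d\,\zeta_w$ be its number of neighbors outside $B_k$. Given $\mathcal F_k$, the $\zeta_w$ are independent, with mean $O(d^{-1/2})$ and second moment $1+O(d^{-1/2})$.

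Extending the path replaces $z$ by $z-\zeta_w+\tilde O(d^{-1/2})$. There are $d+\tilde O(\sqrt d)$ extensions, with label sum $d\lambda\sigma_w+\tilde O(\sqrt d)$. Truncate $\zeta_w$ at $C\sqrt{\log n}$ and apply Hoeffding's inequality to the at least $d/2$ paths. This gives

$$\langle z^2\rangle_{k+1}=\langle z^2\rangle_k+1+\tilde O(d^{-1/2}),\qquad \langle\sigma z^2\rangle_{k+1}=\lambda\langle\sigma z^2\rangle_k+\lambda\langle\sigma\rangle_k+\tilde O(d^{-1/2}).$$

Since $z=0$ for $k=1$, (iii) follows. ∎

### C. Proof of Theorem 1

**Step 1: reduction to shortest paths.** Put $q_K=AD^{-1}q_{K-1}$. Since $LD^{-1}q_k=q_k-AD^{-1}q_k$, telescoping with (5) gives

$$v=\Pi\sum_{k<K}D^{-1}q_k+L^+q_K+L^+\tilde q,\qquad \|\tilde q\|_1=\tilde O(1/d).\tag{7}$$

We multiply by $d^{K+1}$ and treat the three terms in turn.

The sum in (7) vanishes outside $B_{K-1}$, a set of $o(n)$ agents. By Lemma 3, $\mathbf 1^TD^{-1}q_k=\tilde O(d^{-2})$ for $k\ge1$. Outside $B_{K-1}$, the first term therefore equals

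$$-\frac m2\Big(\frac d{d_+}-\frac d{d_-}\Big)+\tilde O(m/d)=\beta+o(b),\qquad \beta:=\frac{m(d_+-d_-)}{2d}.$$

The third term has mean absolute value $\tilde O(m/d)$, by Lemma 1(i).

For the second term, (c) gives $\|q_{K-1}\|^2=O(d^{1-K})$. Writing $A=W+\bar A$ and using Lemma 3, we get

$$d^K\|q_K\|/\sqrt n=O_P\big(\sqrt m(1+\rho_1)\big),\qquad \sigma^Tq_K=2\lambda^K\big(1+O_P(d^{-1/2})\big)+\tilde O(1/d).$$

Also $\mathbf 1^Tq_K=\tilde O(1/d)$. By Lemma 2, applied to $\Pi q_K$, the second term is $d^K(d/d_i)q_K(i)+\sigma_i\Delta$, up to a root-mean-square error $O_P(b_0(1+\rho_1))$. By Cauchy–Schwarz, removing the factor $d/d_i$ causes a mean absolute error of the same order.

Finally, $q_K=Aq_{K-1}/d+Aq'/d$ with $q'=(dD^{-1}-I)q_{K-1}$. Conditioning on $\mathcal F_{K-1}$ gives $\|q'\|^2=O_P(d^{-K})$. Lemma 3(i) gives $|\mathbf 1^Tq'|+|\sigma^Tq'|=\tilde O(1/d)$. Hence $d^{K-1}Aq'$ has root mean square $O_P(b_0)$.

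Write $d^{K-1}q_{K-1}(j)=\nu_j+\varphi_j$, where $\nu_j$ is the number of retained paths of length $K-1$ from $a_+$ to $j$ minus the number from $a_-$. We have shown that, for most agents,

$$X_i=N_i+E_i+\beta+\sigma_i\Delta+o\big(b(1+\rho_1)\big),\qquad (N_i,E_i)=\sum_{j\in\Gamma_{K-1}}A_{ij}(\nu_j,\varphi_j).\tag{8}$$

**Step 2: moments.** Given $\mathcal F_{K-1}$, the pairs $(N_i,E_i)$ with $i\notin B_{K-1}$ are independent, and their law depends only on $\sigma_i$. Each path contributes $\pm(\omega d/d_\pm-1)$ to $\varphi_j$. Thus $|\nu_j|=\tilde O(1)$ and $|\varphi_j|=\tilde O(d^{-1/2})$. Lemma 3(ii) gives

$$\sum_jp_{ij}\nu_j=\sigma_im\lambda^K+o_P(\sqrt m),\qquad \sum_jp_{ij}\varphi_j=-\beta+o_P\big(b(1+\rho_1)\big).$$

Paths sharing an endpoint form a fraction $\tilde O(m/d)$ of all paths, so they are negligible in second moments. Also $d/d_\pm-1=O_P(d^{-1/2})$ and $K\to\infty$. Lemma 3(ii) and (iii) therefore give

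$$\sum_jp_{ij}\nu_j^2\sim m,\qquad \sum_jp_{ij}\varphi_j^2\sim b^2,\qquad \sum_jp_{ij}\nu_j\varphi_j=o_P(b\sqrt m),\qquad \sum_{|\nu_j|=1}p_{ij}\ge m/2 .$$

**Step 3: a conditional limit theorem.** We use partial Fourier inversion, as in [15]. Let $\tilde N$ and $\tilde E$ be $N_i$ and $E_i$ minus their conditional means, and let $\phi(s,t)$ be the conditional characteristic function of $(\tilde N,\tilde E/b)$.

All summands of $(N_i/\sqrt m,E_i/b)$ are $\tilde O(m^{-1/2})$. Hence $\phi(s/\sqrt m,t)\to e^{-(s^2+t^2)/2}$. Apply $1-\cos(s+x)\ge(1-\cos s)/2-x^2/2$ to the terms with $|\nu_j|=1$. This yields

$$|\phi(s,t)|\le\exp(-cms^2+Ct^2),\qquad |s|\le\pi .$$

Inverting in $s$, dominated convergence shows that for fixed $t$, uniformly in the integer $k$,

$$\sqrt m\;\mathbb E\big[e^{it\tilde E/b};N_i=k\big]=\psi_1\Big(\frac{k-\mathbb EN_i}{\sqrt m}\Big)e^{-t^2/2}+o(1).$$

So $N_i$ is close in total variation to $[\sigma_im\lambda^K+\sqrt m\,\xi']$. Moreover, given any typical value of $N_i$, the variable $\tilde E/b$ is asymptotically standard normal. Couple each pair $(N_i,E_i)$ independently to such a $(\xi_i',\xi_i)$. The offsets $\beta$ and $-\beta$ cancel in (8), which proves (2) for $X$. By (4), $Z-X$ is $o(b(1+\rho_1))$ for most agents. ∎

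### D. Proof of Theorem 2

The plan is to find a sparse family of edges whose effects on $X_i$ add up, with a polynomially small error, and supply randomness at every scale between $\vartheta_0$ and $b$. Set

$$\alpha=1/500,\qquad J=\lfloor\alpha K\rfloor,\qquad r=20J,\qquad M=2\lceil n^\alpha\rceil .$$

Then $d^J=n^{\alpha+o(1)}$, $d^r=n^{20\alpha+o(1)}$, and $\vartheta_0=n^{-\alpha/2}$.

**Step 1: order of exposure.** Fix a set $\mathcal I$ of $M$ regular agents, half from each community. Their balls of radius $5r$ contain $n^{101\alpha+o(1)}$ vertices. Since $202\alpha<1$, these balls are w.h.p. disjoint trees avoiding $a_\pm$.

Let $\partial_i$ be the set of vertices at distance $r$ from $i$, and let $\partial=\bigcup_{i\in\mathcal I}\partial_i$. Let $G'$ be the graph induced on the vertices at distance more than $r$ from $\mathcal I$. Expose all pairs except those between $\partial$ and $G'$. The latter are still independent, and we call the edges among them *links*.

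Each vertex of $G'$ has lost at most one edge, so $G'$ is good. Let $v'=L_{G'}^+q_0$, extended by zero. If a good graph $H$ is obtained from $G$ by deleting some links, then

$$L_Hv'=q_0+\sum_{\text{links }(y,w)\text{ of }H}v'_w(e_w-e_y).$$

The expected sum of $|v'_w|$ over all links is at most $|\partial|(2d/n)\|v'\|_1$. Lemma 1(i) and Markov's inequality give

$$\|L_H^+q_0-v'\|_1\le n^{\alpha+o(1)}d^{r-K}.\tag{9}$$

**Step 2: target sets.** Put $x_w=d^{K-r}v'_w$ and $k_j=K-r-1+j$. We claim that w.h.p. $G'$ contains sets $U_0,\dots,U_J$ with $d^{k_j}/2\le|U_j|\le3d^{k_j}$ and the following properties.

- On $U_0$, we have $x=1+\tilde O(d^{-1/2})$, and the empirical variance of $x$ lies in $[K/(3d),3K/d]$.
- On $U_j$ with $j\ge1$, we have $1/2\le d^j|x|\le2$, and the empirical variance of $d^jx$ is at least $1/2$.

To see this, consider the endpoints of the retained paths of length $k=k_j$ in $G$. By (7), $v$ differs from $D^{-1}q_k$ on this set by $\tilde O(d^{-2})$ in $\ell^1$ norm. Indeed, $L^+\tilde q$ has this norm, while the constant term and $L^+q_K$ contribute at most $n^{o(1)}d^{(k-K)/2}$, by Cauchy–Schwarz. By (9), $v$ may be replaced by $v'$.

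After discarding a fraction $\tilde O(d^{-1/4})$ of these endpoints, we therefore have
$$d^jx_w=\pm\frac d{d_\pm}\,\omega\,\frac d{d_w}+O(d^{-3/4}).$$
The product $\omega d/d_w$ is the weight of the extensions of the path. By Lemma 3, its variance is $(1+o(1))k/d$. Taking the paths from $a_+$ for $j=0$, and those from both stubborn agents for $j\ge1$, proves the claim.

The listed properties depend only on $G'$. We choose the sets $U_j$ as a function of $G'$. They are disjoint because their ranges of $x$ are.

**Step 3: active links.** Call a link *active* if it ends in some $U_j$. Let $G_0$ be $G$ without its active links. Write $\mathsf G_0=L_{G_0}^+$ and $v^0=\mathsf G_0q_0$.

By Chernoff's bound, each $\partial_i$ has $\Theta(md^j)$ links to each $U_j$. So each agent has at most $n^{\alpha+o(1)}$ active links, and there are at most $n^{2\alpha+o(1)}$ in total.

The expected number of pairs of active links whose endpoints in $\partial$ have a common ancestor at depth $r/2$ is at most $n^{3\alpha+o(1)}d^{-r/2}\to0$. With the tree property of Step 1, the following therefore hold w.h.p.

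- The active links form a matching, so $G_0$ is good.
- Endpoints of distinct active links are at distance at least $r$ in $G_0$.
- In $G_0$, each $i\in\mathcal I$ is at distance at least $3r$ from all endpoints of active links, except those in $\partial_i$.

Given $G_0$ and the sets $U_j$, the expected number of active links at any vertex is at most $n^{\alpha+o(1)}d^{-r}$. Hence (9) implies

$$\sum_{\text{active }(y,w)}\big(|v_y^0|+|v_w^0-v'_w|\big)\le n^{2\alpha+o(1)}d^{-K}.\tag{10}$$

**Step 4: additivity.** For an active link $e=(y,w)$, put
$$\chi_e=e_y-e_w,\qquad t_e=\chi_e^Tv,\qquad R_e=\chi_e^T\mathsf G_0\chi_e\in[0,C/d].$$
Since $L=L_{G_0}+\sum_e\chi_e\chi_e^T$, we have the exact identities

$$v=v^0-\sum_et_e\mathsf G_0\chi_e,\qquad (1+R_e)t_e+\sum_{e'\ne e}(\chi_e^T\mathsf G_0\chi_{e'})\,t_{e'}=\chi_e^Tv^0 .$$

By Lemma 1(ii), each off-diagonal coefficient is at most $n^{-10\alpha+o(1)}$ in absolute value. Their sum over a row is at most $n^{-8\alpha+o(1)}$. With (10), this gives

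$$t_e=-d^{r-K}\Big(\frac{x_w}{1+R_e}+O(n^{-8\alpha+o(1)})\Big).$$

For $y\in\partial_i$, Lemma 1(iii) with $t=3r$ gives $\theta_e:=d^{r+1}\mathsf G_0(i,y)=1+o(1)$. At every other endpoint, $|\mathsf G_0(i,\cdot)|\le n^{o(1)}d^{-3r/2}$. Thus, simultaneously for all $i\in\mathcal I$,

$$X_i=\tilde X_i+O(n^{-7\alpha+o(1)}),\qquad \tilde X_i:=d^{K+1}v_i^0+\sum_{\substack{e=(y,w)\text{ active}\\ y\in\partial_i}}\frac{\theta_ex_w}{1+R_e}.\tag{11}$$

The error is $o(\vartheta_0)$.

**Step 5: smoothness.** Let $\mathcal G$ record $G_0$, the sets $U_j$, and the number of links from each $y\in\partial$ to each $U_j$. W.h.p. each $y$ has at most one active link. Given $\mathcal G$, the other endpoints $w$ are then independent, and each has a law within constant factors of the uniform law on its set $U_j$. So the summands in (11) are independent, and so are the $\tilde X_i$.

Each $\tilde X_i$ contains the following summands:

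- $\Theta(m)$ summands with variance $\Theta(K/d)$ and range $\tilde O(d^{-1/2})$;
- for each $1\le j\le J$, $\Theta(md^j)$ summands with variance $\Theta(d^{-2j})$ and range at most $5d^{-j}$.

A variable with variance $V$ and range $R$ has characteristic function at most $e^{-t^2V/3}$ in modulus for $|t|\le1/R$. Put $T_0=\sqrt d/(\log n)^{C}$, with a suitable absolute constant $C$. The conditional characteristic function of $\tilde X_i$ is then bounded by

$$e^{-ct^2b^2}\quad\text{for }|t|\le T_0,\qquad e^{-ct^2md^{-j}}\quad\text{for }|t|\le d^j/5,\ \ 1\le j\le J .$$

Use $j=1$ on $[T_0,d/5]$ and $j\ge2$ on $[d^{j-1}/5,d^j/5]$. Since $m\ge(\log n)^{C_0}$, the bound is below $n^{-10}$ throughout $T_0\le|t|\le d^J/5$.

Let $f_i$ be the conditional law of $\tilde X_i$ convolved with $\psi_{\vartheta_0}$. The Gaussian factor controls $|t|>d^J/5$, because $\vartheta_0d^J=n^{\alpha/2+o(1)}$. Plancherel's identity gives $\|f_i'\|_2\le Cb^{-3/2}$. Also, $f_i$ has variance at most $Cb^2$. For $|z|\le b$ and $T\ge2$, split the line at distance $Tb$ from the mean to get
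$$\|f_i(\cdot+z)-f_i\|_1\le CT^{-2}+C\sqrt T\,|z|/b .$$
Optimizing in $T$, we obtain for all $z$

$$\|f_i(\cdot+z)-f_i\|_1\le C(|z|/b)^{4/5}.\tag{12}$$

**Step 6: conclusion.** Suppose $N$ points are independent, or are sampled without replacement. By Cauchy–Schwarz, the average of the kernels $\psi_s$ centered at them differs from its expectation by at most $C\sqrt{\Lambda/(Ns)}$ in expected $L^1[-\Lambda,\Lambda]$ norm. Take $\Lambda=n^{\alpha/8}$. By Theorem 1, most $X_i$ lie in $[-\Lambda/2,\Lambda/2]$.

Apply this bound twice with $N=M/2$ and $s=\vartheta_0$. First, by symmetry, the agents of $\mathcal I$ in one community give a uniform sample of that community's values. Second, the $\tilde X_i$ are independent given $\mathcal G$. With (11), it follows that $f_\pm$ is within $o_P(1)$ in $L^1$ of an average of the densities $f_i$. By (12), for fixed $\varepsilon>0$,

$$\|f_\pm-f_\pm*\psi_{\varepsilon b}\|_1\le C\varepsilon^{4/5}+o_P(1).$$

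Clearly $\|f^*_\pm-f^*_\pm*\psi_{\varepsilon b}\|_1\le C\varepsilon$. Finally, Theorem 1, the fact that $\vartheta_0=o(b)$, and the kernel bound with $s=\varepsilon b$ give $\|(f_\pm-f^*_\pm)*\psi_{\varepsilon b}\|_1=o_P(1)$. Let $\varepsilon\to0$. ∎

### E. Proof of Theorem 3

(i) Replacing $u$ by $\hat u$ changes $Z$ by $O_P(n^{-c+o(1)})=o_P(b)$ in root mean square. So (2) holds for $\hat Z$. Since $\rho_1=o(\sqrt m)$, for most agents

$$\hat Z_i=\sigma_i\frac{m\lambda^K}{1-\lambda}+\sqrt m\,\xi_i'+o(\sqrt m).\tag{13}$$

Next, $\sigma_i\Delta-h/2\equiv\sigma_i\delta\pmod 1$. The quantity $|\{\sigma_i\delta+z\}-\sigma_i\delta-z|$ vanishes for $|z|<1/4$ and is at most $4|z|$ otherwise. As $b\to0$, we get for most agents
$$F_i=\sigma_i\delta+b\xi_i+o\big(b(1+\rho_1)\big).$$

Multiply the score of Algorithm 1 by $\sigma_i/\rho$. The result is $\rho+\xi_i''+o(1+\rho)$, with independent standard normal $\xi''_i$. The fraction of positive values is therefore $\Phi(\rho)+o_P(1)$.

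The mean rule centers at the mean of the regular agents. By (4), this shifts $\hat Z$ by $O_P(m/\sqrt d)=o_P(\sqrt m)$. So (13) gives accuracy $\Phi(\rho_1)+o_P(1)$.

(ii) The statement for (1) is immediate. Let $|E|\le nd$ be the number of edges. The conditional mean of $x_i(k+1)-x_i(k)$ is $-(Lx(k))_i/(2|E|)$ for regular $i$, and the increments have bounded norm. Sum over $k<t$ and put $z=s(t)-u$. For $t\ge n$, the regular coordinates of $Lz$ have norm $O_P(nd/\sqrt t)$.

Since $z$ vanishes at $a_\pm$, Lemma 1(i) gives
$$\|z\|^2\le(n+1)\|\Pi z\|^2\le(Cn/d)\,z^TLz .$$
Hence $\|z\|=O_P(n^2/\sqrt t)$, which is $O_P(1/n)$ for $t\ge n^6$. ∎

### F. Proof of Theorem 4

There is nothing to prove when $\rho_1\to\infty$. Passing to subsequences, assume that $\rho_1$ is bounded.

**Step 1: one agent.** A sample from $f_\pm^*$ is the sum of two independent terms. One is $\pm\delta+b\xi$. The other is $\pm(m\lambda^K+h/2)+\sqrt m\,\xi'$, rounded to the lattice $\mathbb Z+h/2$, which is the same for both signs.

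An observer who sees both Gaussian variables can only do better. Their signal-to-noise ratios are $\rho_2$ and $\rho_1+o(1)$. So the Bayes accuracy for $f^*_+$ against $f^*_-$ is at most $\Phi(\rho)+o(1)$. By Theorem 2, the same holds w.h.p. for $f_+$ against $f_-$.

**Step 2: all agents.** We compare a random permutation with independent sampling, an idea from compound decision theory [16]. Condition on $\kappa$, $\bar u$, and the multiset of pairs $(\sigma_i,X_i)$. By symmetry, the pairs are assigned to the regular agents uniformly at random. By (4), $\vartheta d^{K+1}/\kappa\ge\vartheta_0$. So the data (1) can be simulated from $Y_i'=X_i+\vartheta_0\zeta_i$.

Reveal the pairs of the $o(n)$ agents with $|X_i|>n^{\alpha/8}$. For the remaining $n'$ agents, consider three laws of $(\sigma_i,Y_i')_i$:

- $\mathsf P$ is the true law.
- $\mathsf P'$ is the law obtained after rounding each $X_i$ to a grid of mesh $\vartheta_0/\log n$.
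- $\mathsf Q$ is the law obtained by drawing the rounded pairs independently from their empirical distribution, and then adding the noise.

Convexity of relative entropy gives $\mathrm{KL}(\mathsf P\|\mathsf P')\le n/(2\log^2n)$. There are at most $n^\alpha$ possible rounded pairs, and $\mathsf P'$ is $\mathsf Q$ conditioned on their empirical distribution. The method of types [17, Theorem 11.1.4] gives $\mathsf P'\le(n+1)^{n^\alpha}\mathsf Q$. Hence $\mathrm{KL}(\mathsf P\|\mathsf Q)=o(n)$.

Under $\mathsf Q$, the labels are asymptotically balanced and the two class densities are within $o(1)$ of $f_\pm$ in $L^1$. Given the observations, the labels are independent. Each is guessed correctly with probability at most its largest posterior probability. These maxima are independent, with mean at most $\Phi(\rho)+o(1)$ by Step 1.

Let $\mathcal A$ be the event that $\hat\sigma$ or $-\hat\sigma$ is correct on more than $(\Phi(\rho)+\varepsilon/2)n'$ of these agents. Two applications of Hoeffding's inequality give $\mathsf Q(\mathcal A)\le4e^{-c\varepsilon^2n}$. By data processing,

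$$\mathsf P(\mathcal A)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\log(1/\mathsf Q(\mathcal A))}\to0 .\qquad∎$$

### G. Proof of Corollary 1

Since $m=o(d)$ and $|\delta|\le|\Delta|$, we have $\rho_1^2=o(d\lambda^{2K})$ and $\rho^2=o(d^2\lambda^{2K})$. Since $m\ge1$, we have $\lambda^{2K}\le C\exp(-2\ell\log n/\log d)$. So $\rho\to0$ in case (i) and $\rho_1\to0$ in case (ii), and Theorems 3 and 4 apply. For (iii), take the family of Section IV with $\max(0,2/\gamma^2-1)<\eta<1/\gamma^2$. Then $\Delta\to0$ and $\rho_2=|\Delta|/b\to\infty$. ∎
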